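\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtcolorbox{keyresult}{colback=white,colframe=black,boxrule=0.8pt,sharp corners}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Bm}{\mathsf{B}}
\newcommand{\Em}{\mathsf{E}}
\newcommand{\Mm}{\mathsf{M}}
\newcommand{\Aop}{\mathcal{A}}
\newcommand{\Bop}{\mathcal{B}}
\newcommand{\Eop}{\mathcal{E}}
\newcommand{\Gop}{\mathcal{G}}
\newcommand{\Iop}{\mathcal{I}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Nop}{\mathcal{N}}
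\newcommand{\Pop}{\mathcal{P}}
\newcommand{\Rop}{\mathcal{R}}
\newcommand{\Vop}{\mathcal{V}}

\title{Stability of Outer Nesterov Momentum\\ by Summing One Series in Two Ways}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed training saves communication by applying an outer Nesterov step to the displacements of several local optimization steps. For random quadratics, Sharma et al.\ showed that this iteration is mean-square stable exactly when its mean is stable and a certain loop gain is below one. Their proof uses the Krein--Rutman theorem and a comparison principle for spectral radii. We give a short proof of their full theorem that uses neither. The second moment evolves under a sum of two positive maps, one for the mean and one for the noise, and we add up all words in these two maps. Grouped by length, the words form the geometric series that decides mean-square stability. Grouped by the number of noise letters, they form the geometric series that decides whether the loop gain is below one. Necessity and sufficiency thus come from a single regrouping of nonnegative terms. We also give a direct argument for starts with an empty momentum buffer, and read off a formula for the total squared error.
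\end{abstract}

\section{Introduction}
\label{sec:intro}

In two-phase methods such as DiLoCo \citep{douillard2023}, workers synchronize only once every $K$ steps. At outer step $t$ they leave the shared parameters $\theta_t$, train locally, and report where they ended. The difference $P_t$ between $\theta_t$ and their average endpoint is the \textit{pseudo-gradient}, and it drives the update
\begin{equation}
u_t=\beta u_{t-1}+P_t,\qquad \theta_{t+1}=\theta_t-\alpha(\beta u_t+P_t),
\label{eq:outer}
\end{equation}
with outer learning rate $\alpha>0$ and outer momentum $0\le\beta<1$. The noise in $P_t$ scales with the current error, so error and noise feed each other. \citet[Theorem~1]{sharma2026} determine exactly when this feedback dies out in mean square on random quadratics.

The central part of their theorem separates stability into a condition on the mean and a condition on the noise. They prove it by two arguments by contradiction, each starting from a positive-semidefinite eigenmatrix supplied by the Krein--Rutman theorem. Here we show that no eigenmatrix is needed. The second moment accumulated over a whole run can be counted by time, or by the number of passes through the noise, and the separation says that one count is finite exactly when the other is.

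This paper makes two contributions.
\begin{enumerate}
\item We prove all three parts of the criterion under its original hypotheses (Theorem~\ref{thm:full}). The separation of mean and noise becomes the single identity \eqref{eq:regroup}, and its proof needs no estimate and no spectral theory of positive maps.
\item We draw two implications: (i) a start with an empty buffer already detects instability, which \citet{sharma2026} obtain from a third use of the Krein--Rutman theorem and we obtain from the triangle inequality (Proposition~\ref{prop:empty}); (ii) the regrouped series evaluates the total squared error (Corollary~\ref{cor:total}).
\end{enumerate}

\section{Related Work}
\label{sec:related}

The theorem, the model and the terminology are those of \citet{sharma2026}, who extend the exact threshold of \citet{mulayoff2024} for minibatch SGD. The first part of the theorem is the standard second-moment criterion for linear systems with random coefficients \citep{costa2005}. Our proof of that part keeps the Cauchy--Schwarz step of \citet{sharma2026} and shortens the rest to one cycle of implications. Loop gains of the same form appear in the mean-square small-gain theorem of \citet{bamieh2018}.

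The second part is an instance of a classical threshold principle for a sum of two positive operators. It goes back to the regular splittings of \citet{varga1962} and, for cones, to \citet{schneider1965}. In population dynamics it is the threshold property of the basic reproduction number \citep{cushing1994,li2002,thieme2009,gregg2026}. The usual proofs rely on Perron--Frobenius theory, but proofs without it are known for matrix splittings \citep{ortega1970,alefeld1973}. The simplest earlier route we know is to carry the telescoping argument of \citet[Section~2.4]{ortega1970} over to positive-semidefinite matrices, and Section~\ref{sec:discussion} compares it with ours. We do not invoke any of these results.

In method, the closest work is that of \citet{yarotsky2025}. They expand the loss of SGD with memory over the times at which noise enters, under an approximation of the noise that makes every term a product of scalars. \citet{sharma2026} themselves sort finite powers by the number of noise factors when they compare batch sizes and worker counts, although not in the proof of their criterion. The regrouping we use is old. It is the identity $(a+b)^*=a^*(ba^*)^*$ of regular algebra \citep{conway1971}, which \citet{peng2022} interpret for completely positive maps, and its scalar form is familiar from renewal theory \citep[Chapter~XIII]{feller1968}. Our contribution is to read this identity as a statement about convergence and make it the whole argument for the exact criterion.

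\section{Setup}
\label{sec:setup}

Suppose that the minibatch losses are quadratics on $\mathbb R^n$ with a shared minimizer $\theta^*$, and let $e_t=\theta_t-\theta^*$. Each local SGD step acts linearly on the error, so $P_t=D_te_t$ for a random real $n\times n$ matrix $D_t$, the \textit{block operator}. In terms of the state $z_t=(e_t,u_{t-1})$, the update \eqref{eq:outer} is
\begin{equation}
z_{t+1}=\T(D_t)\,z_t,
\qquad
\T(D)=\begin{bmatrix}I-\alpha(1+\beta)D&-\alpha\beta^2I\\ D&\beta I\end{bmatrix}.
\label{eq:transition}
\end{equation}

\begin{assumption}[i.i.d.\ block operators]
\label{ass:block}
The sequence $(D_t)_{t\ge0}$ is i.i.d.\ and independent of $z_0$, with $\E\norm{D_0}_F^2<\infty$ and $\E\norm{z_0}^2<\infty$.
\end{assumption}

\begin{definition}[Stability]
We call \eqref{eq:transition} \emph{mean-square stable} when $\E\norm{z_t}^2\to0$ for all $z_0$ that satisfy Assumption~\ref{ass:block}.
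\end{definition}

Nothing else about the block operators is used. In particular, their mean need not be symmetric or diagonalizable. Since $K$, $\alpha$ and $\beta$ stay fixed, we omit them from the notation.

\section{The Stability Boundary}
\label{sec:theory}

\subsection{The second-moment map and its two terms}

Let $D$ have the law of $D_0$, and put $\bar D=\E[D]$ and $\Delta=D-\bar D$. The \textit{mean transition} is $A=\T(\bar D)$. On symmetric matrices, the \textit{second-moment map} and the \textit{block noise} are
\[
\Lop(X)=\E\bigl[\T(D)X\T(D)^\top\bigr],
\qquad
\Vop(Y)=\E\bigl[\Delta Y\Delta^\top\bigr].
\]
Because $D_t$ is independent of $z_t$, the matrix $\Sigma_t=\E[z_tz_t^\top]$ equals $\Lop^t(\Sigma_0)$. From \eqref{eq:transition},
\[
\T(D)=A+\Bm\Delta\Em,
\qquad
\Bm=\begin{bmatrix}-\alpha(1+\beta)I\\ I\end{bmatrix},
\qquad
\Em=\begin{bmatrix}I&0\end{bmatrix}.
\]
Write $\Aop(X)=AXA^\top$, $\Bop(Y)=\Bm Y\Bm^\top$ and $\Eop(X)=\Em X\Em^\top$, let $\Iop$ be the identity map, and denote composition by juxtaposition. The cross terms in $\Lop$ vanish since $\E[\Delta]=0$, which leaves
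\begin{equation}
\Lop=\Aop+\Nop,\qquad \Nop=\Bop\Vop\Eop .
\label{eq:split}
\end{equation}
Both $\Aop$ and $\Nop$ are \textit{positive}, meaning that they send positive-semidefinite matrices to positive-semidefinite matrices.

\subsection{The mean condition and the loop gain}

If $\rho(A)<1$, where $\rho$ is the spectral radius, set
\[
\Rop=\sum_{t\ge0}\Aop^t,
\qquad
\Gop=\Eop\Rop\Bop,
\qquad\text{so that}\qquad
\Gop(Y)=\sum_{t\ge0}(\Em A^t\Bm)\,Y\,(\Em A^t\Bm)^\top .
\]
The map $\Gop$ is the \textit{noise gain}, the number $\rho(\Vop\Gop)$ is the \textit{loop gain}, and its reciprocal is the \textit{noise budget}.

\begin{keyresult}
\begin{theorem}[Exact stability criterion; \citealp{sharma2026}]
\label{thm:full}
Let Assumption~\ref{ass:block} hold.
\begin{enumerate}
\item[(i)] Mean-square stability of \eqref{eq:transition}, the inequality $\rho(\Lop)<1$ and the inequality $\rho(\E[\T(D)\otimes\T(D)])<1$ are equivalent.
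\item[(ii)] $\rho(\Lop)<1$ holds exactly when both $\rho(A)<1$ and $\rho(\Vop\Gop)<1$.
\item[(iii)] $\rho(A)<1$ holds exactly when the $2\times2$ matrix $\T(\lambda)$ satisfies $\rho(\T(\lambda))<1$ for each eigenvalue $\lambda\in\mathbb C$ of $\bar D$. For real $\lambda$, this condition is equivalent to
\begin{equation}
0<\alpha\lambda<\frac{2(1+\beta)}{1+2\beta}.
\label{eq:mean}
\end{equation}
\end{enumerate}
\end{theorem}
\end{keyresult}

The complete proof is in Appendix~\ref{app:main}. Its main step is the identity
\begin{equation}
\underbrace{\sum_{t\ge0}\Lop^t}_{\text{by length}}
\;=\;\sum_{\text{words }w\text{ in }\Aop,\,\Nop}w
\;=\;\underbrace{\sum_{k\ge0}\Rop(\Nop\Rop)^k}_{\text{by number of letters }\Nop}.
\end{equation}
Every word is a positive map, so convergence does not depend on how the words are grouped. The left side converges exactly when $\rho(\Lop)<1$. On the right, the noiseless words have a finite sum $\Rop$ exactly when the mean is stable, and the sum over $k$ then converges exactly when the loop gain is below one. In the stable case we therefore have
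\begin{equation}
\sum_{t\ge0}\Lop^t=\Rop\sum_{k\ge0}(\Nop\Rop)^k ,
\label{eq:regroup}
\end{equation}
and in the unstable case neither side converges.

\section{Implications for the Start and the Total Error}
\label{sec:implications}

\subsection{An empty buffer detects instability}

In practice \eqref{eq:outer} starts from $u_{-1}=0$. This restriction cannot hide an instability, because one step turns a state with zero error into $\beta$ times itself plus a state with an empty buffer.

\begin{keyresult}
\begin{proposition}[Empty buffer; \citealp{sharma2026}]
\label{prop:empty}
Let Assumption~\ref{ass:block} hold with $z_0=(e_0,0)$ and $\E[e_0e_0^\top]=I$. If $\E\norm{z_t}^2\to0$ for this one start, then \eqref{eq:transition} is mean-square stable.
\end{proposition}
\end{keyresult}

Hence Theorem~\ref{thm:full} is unchanged if stability is required only from starts with an empty buffer (proof in Appendix~\ref{app:implications}).

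\subsection{The total error is a geometric series}

The regrouped series also has a value. Let $Y_0=\Eop\Rop(\Sigma_0)$ be the second moment of the error, summed over time, that the mean transition alone would produce.

\begin{keyresult}
\begin{corollary}[Total error]
\label{cor:total}
If Assumption~\ref{ass:block} holds and \eqref{eq:transition} is mean-square stable, then
\[
\sum_{t\ge0}\E[e_te_t^\top]=\sum_{k\ge0}(\Gop\Vop)^k(Y_0)=(\Iop-\Gop\Vop)^{-1}(Y_0).
\]
\end{corollary}
\end{keyresult}

The $k$-th term is the part of the error that has passed through the block noise $k$ times (proof in Appendix~\ref{app:implications}).

\section{Discussion}
\label{sec:discussion}

The main saving is in part (ii). The original proof uses the Krein--Rutman theorem twice, the monotonicity of the spectral radius on positive maps (derived from Gelfand's formula), and a comparison of resolvents. One regrouping replaces all of these. Parts (i) and (iii) were already elementary and are only shortened. In (i), three implications replace four. In (iii), one determinant replaces the Schur form and the reordering of coordinates, and we check the degree-two Jury test directly.

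The telescoping route of Section~\ref{sec:related} also avoids eigenmatrices, but it needs three separate arguments. First, the comparison $\Aop^t\preceq\Lop^t$ shows that the mean must be stable. Then, with $\Pop=\Nop\Rop$, the factorization $(\Iop-\Lop)\Rop=\Iop-\Pop$ gives one formula for each remaining direction,
\[
\sum_{t<m}\Lop^t=(\Iop-\Lop^m)\Rop(\Iop-\Pop)^{-1},
\qquad
\Rop\sum_{k<m}\Pop^k=(\Iop-\Lop)^{-1}(\Iop-\Pop^m).
\]
In each case one checks that the inverse is positive, drops the remainder to get an upper bound, and applies monotone convergence. Regrouping needs no factorization, remainder or upper bound, and it yields the three implications together, because the two series have the same terms.

\paragraph{Extensions.} The proofs of (i) and (ii) never use the entries of $A$, $\Bm$ or $\Em$. They apply to any i.i.d.\ transition $A+\Bm\Delta_t\Em$ with $\Delta_t$ centered and square integrable, and so to other linear outer optimizers such as heavy-ball momentum. Applying (i) to $r^{-1/2}\T(D)$ for every $r>0$ shows that the two spectral radii in (i) are in fact equal.

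\paragraph{Limitations.} We simplify the proof of a known criterion and do not relax its assumptions. Independence across outer steps is still needed for $\Sigma_t=\Lop^t(\Sigma_0)$. Unlike an eigenmatrix argument, the regrouping does not exhibit the fastest-growing second moment in an unstable setting.

\appendix

\section{Proofs}
\label{app:proofs}

We rely on two textbook facts about arbitrary linear maps between finite-dimensional spaces \citep[Sections~1.3 and~5.6]{horn2013}. One is that $\rho(PQ)=\rho(QP)$ whenever both products are defined. The other is that
\begin{equation}
\rho(P)<1
\iff P^t\to0
\iff \sum_{t\ge0}P^t\text{ converges},
\label{eq:neumann}
\end{equation}
in which case the sum is $(I-P)^{-1}$. Standard basis vectors are written $f_i$.

\subsection{Proof of Theorem~\ref{thm:full}}
\label{app:main}

\paragraph{Part (i).} Let $\Mm=\E[\T(D)\otimes\T(D)]$ and $\Phi_t=\T(D_{t-1})\cdots\T(D_0)$. Then $z_t=\Phi_tz_0$, and $\Mm^t=\E[\Phi_t\otimes\Phi_t]$ by independence. By \eqref{eq:neumann} it suffices to prove the cycle
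\[
\Mm^t\to0\ \Longrightarrow\ \Lop^t\to0\ \Longrightarrow\ \text{mean-square stability}\ \Longrightarrow\ \Mm^t\to0 .
\]
The first implication holds because $\Mm$ represents $X\mapsto\E[\T(D)X\T(D)^\top]$ on all matrices, and $\Lop$ is a restriction of this map. The second holds because $\E\norm{z_t}^2=\tr\Lop^t(\Sigma_0)$. For the third, the starts $z_0=f_i$ show that every entry of $\Phi_t$ tends to zero in $L^2$. Each entry of $\Mm^t$ is the expected product of two such entries, so it tends to zero by the Cauchy--Schwarz inequality.

\paragraph{Part (ii).} A series of positive maps can be regrouped freely. Indeed, as $x$ and $v$ range over the vectors $f_i+f_j$ with $i\le j$, the matrices $xx^\top$ form a basis of the symmetric matrices, so the numbers $v^\top\Pop(xx^\top)v$ are linear coordinates of a map $\Pop$. They are nonnegative when $\Pop$ is positive. Hence, just as for nonnegative numbers, a series of positive maps converges if and only if each of its groups converges and the series of group sums converges, and the totals then agree.

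Now sum all finite words in the letters $\Aop$ and $\Nop$, reading each word as a composition and the empty word as $\Iop$. The words of length $t$ add up to $(\Aop+\Nop)^t=\Lop^t$. By \eqref{eq:neumann}, the series therefore converges if and only if $\rho(\Lop)<1$.

Group the same words by their number $k$ of letters $\Nop$. The group $k=0$ is $\sum_t\Aop^t$. It converges if and only if $\rho(A)<1$, by \eqref{eq:neumann}, since $\Aop^t(X)=A^tX(A^t)^\top$ and $\tr\Aop^t(I)=\norm{A^t}_F^2$. In that case its sum $\Rop$ is invertible, and group $k$ is
\[
\sum_{t_0,\ldots,t_k\ge0}\Aop^{t_0}\Nop\Aop^{t_1}\cdots\Nop\Aop^{t_k}=\Rop(\Nop\Rop)^k .
\]
Cancelling the invertible factor $\Rop$ and using \eqref{eq:neumann}, we see that the series converges if and only if $\rho(A)<1$ and $\rho(\Nop\Rop)<1$. Finally, \eqref{eq:split} gives
\[
\rho(\Nop\Rop)=\rho(\Bop\,\Vop\Eop\Rop)=\rho(\Vop\Eop\Rop\,\Bop)=\rho(\Vop\Gop).
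\]

\paragraph{Part (iii).} The lower right block of $\mu I-A$ is $(\mu-\beta)I$. Eliminating it gives, for $\mu\ne\beta$ and hence as polynomials in $\mu$,
\[
\det(\mu I-A)=\det\Bigl((\mu-1)(\mu-\beta)I+\alpha\bigl((1+\beta)\mu-\beta\bigr)\bar D\Bigr)=\prod_\lambda p_\lambda(\mu),
\]
where $\lambda$ runs over the eigenvalues of $\bar D$ with multiplicity and
\[
p_\lambda(\mu)=(\mu-1)(\mu-\beta)+\alpha\lambda\bigl((1+\beta)\mu-\beta\bigr)=\det\bigl(\mu I-\T(\lambda)\bigr).
\]
This proves the first claim. For real $\lambda$ we have $p_\lambda(1)=\alpha\lambda$ and $p_\lambda(-1)=2(1+\beta)-(1+2\beta)\alpha\lambda$, so \eqref{eq:mean} says that both values are positive. If one of them is not, the monic quadratic $p_\lambda$ has a real root outside $(-1,1)$. If both are, then $0<\alpha\lambda<2$, so the product of the roots, $\beta(1-\alpha\lambda)$, has modulus below one, and some root lies in the open unit disc. If that root is not real, the other is its conjugate. If it is real, the other is also in $(-1,1)$, because $p_\lambda\le0$ on the closed interval between them while $p_\lambda(\pm1)>0$. \qed

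\subsection{Proof of Proposition~\ref{prop:empty} and Corollary~\ref{cor:total}}
\label{app:implications}

\paragraph{The empty buffer.} By independence, $\E\norm{z_t}^2=\sum_{i=1}^n\E\norm{\Phi_t(f_i,0)}^2$. Fix $i$, and let $a_t$ and $b_t$ be the $L^2$ norms of $\Phi_t(f_i,0)$ and $\Phi_t(0,f_i)$, so that $a_t\to0$ by hypothesis. Whatever the value of $D_0$,
\[
\T(D_0)(0,f_i)=\beta\,(0,f_i)-\alpha\beta^2\,(f_i,0).
\]
Multiply by $\T(D_t)\cdots\T(D_1)$, which has the law of $\Phi_t$. The triangle inequality gives $b_{t+1}\le\beta b_t+\alpha\beta^2a_t$, and so $b_t\to0$ because $\beta<1$. Thus every entry of $\Phi_t$ tends to zero in $L^2$. As in part (i), this gives $\Mm^t\to0$ and hence mean-square stability. \qed

\paragraph{The total error.} Since $\Eop\Rop\Nop=\Gop\Vop\Eop$, induction gives $\Eop\Rop(\Nop\Rop)^k=(\Gop\Vop)^k\Eop\Rop$. Evaluate \eqref{eq:regroup} at $\Sigma_0$ and apply $\Eop$. The left side becomes $\sum_t\E[e_te_t^\top]$ and the right side becomes $\sum_k(\Gop\Vop)^k(Y_0)$. The closed form follows from \eqref{eq:neumann}, as $\rho(\Gop\Vop)=\rho(\Vop\Gop)<1$. \qed

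\end{document}
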